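# Multi-View Sparse Vector Recovery in Noise: A Sharp Precision Threshold for Sensors with Few Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multi-view compressed sensing, each of $N$ sensors measures an unknown part of a common $K$-sparse vector of length $T$. The known measurement bounds for groups of sensors are noiseless. We extend them to noise level $2^{-b}$, for vectors whose nonzero magnitudes lie in $[1,L]$. For Gaussian matrices, the precision $b$ needed in the worst case equals, up to an explicit additive term, the largest ratio of the entropy of a group's views to its number of spare measurements. Consider balanced views with a fixed blocked fraction $p$, with $K/N<M=o(K/\log^2K)$ measurements per sensor, and with $N$, $L$ and $\log T$ polynomially bounded in $K$. There the threshold is sharp and equals $K(Nh_2(p)+\log(T/K))/(NM-K)$, where $h_2$ is the binary entropy. If also $NM=O(K)$, the error in the global vector drops at this threshold from at least inverse polynomial to superpolynomially small. Finally, suppose that a constant fraction of the measurements is spare and that $M$ exceeds a large multiple of $\log T\log K$. Then designed matrices and a polynomial-time algorithm recover the views with a precision within a factor $O(\log T\log^2K)$ of optimal.**

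***Index Terms*—Sensor network, multi-view sparse vector recovery, distributed compressed sensing, measurement bounds, noise threshold.**

## I. Introduction

Sensors that observe the same scene rarely see the same part of it. Tian, Zhang and Hanzo [1] model this by a sparse global vector that each sensor sees through an unknown binary mask. Let $M(\Gamma)$ be the number of Gaussian measurements taken by a group $\Gamma$ of sensors, and let $\Pi(\Gamma)$ be the set of nonzero entries seen by no other sensor. Theorem 1 of [1] states that noiseless recovery succeeds almost surely if

$$M(\Gamma)\ge|\Pi(\Gamma)|+|\Gamma|\quad\text{for all }\Gamma, \tag{1}$$

and is impossible if $M(\Gamma)<|\Pi(\Gamma)|$ for some $\Gamma$. It builds on the bounds of Baron *et al.* [2] and Duarte *et al.* [3].

These bounds assume exact measurements. Under (1), a single spare measurement can identify a mask that carries about $K$ bits, and it is not clear how much noise such a scheme survives. The noisy guarantee in [1, Theorem 3] does not answer this, because it is expressed through the error of masks that have already been estimated.

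Noisy support recovery has been studied closely for one sensor [4–6] and for sensors with a common support [7, 8]. The bit precision of single-sensor recovery is considered in [9]. In the multi-view problem, however, sensors share amplitudes but have different supports. Errors can then spread through sensors that could not decode alone. To our knowledge, no matching noisy bounds are available for this problem.

Our contributions are as follows. Throughout, the nonzero magnitudes lie in $[1,L]$ and the noise level is $2^{-b}$.

- We prove a non-asymptotic noisy version of [1, Theorem 1], for arbitrary views and arbitrary allocations of measurements. Up to explicit remainder terms, the condition for Gaussian matrices is
$$M(\Gamma)\ge|\Pi(\Gamma)|+H(\Gamma)/b\quad\text{for all }\Gamma,$$
where $H(\Gamma)$ is the entropy of the group's views given the other views. We prove both achievability and a converse. The achievability bound (1) follows as $b\to\infty$.
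- For balanced views and $o(K/\log^2K)$ measurements per sensor, under the growth conditions of Assumption 3, the remainders are negligible and the threshold is sharp. With $O(K)$ measurements in total, it is also an all-or-nothing threshold for the global vector alone.
- With designed matrices and enough spare measurements, we give a polynomial-time algorithm. In the balanced regime, the precision it needs to recover the views is optimal up to a factor $O(\log T\log^2K)$.

The achievability proof combines nets with small-ball estimates, as in [10], and decomposes the errors into level sets, as in the Lovász extension [11]. Its key step is to choose the resolution of the net from the error profile, so that each group of sensors pays only for its own unknowns. The all-or-nothing result is analogous to that of [12] and uses the planting argument of [13]. The algorithm uses the idea of power shaping with successive cancellation from [14].

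Section II describes the model, and Section III gives the measurement bounds. Sections IV and V derive and analyze the algorithm. Section VI concludes, and the main proofs are in the Appendix.

*Some notations:* Logarithms are to base 2, and $h_2$ is the binary entropy function. We write $[T]=\{1,\dots,T\}$. The vector $\boldsymbol x_U$ agrees with $\boldsymbol x$ on $U$ and is zero elsewhere.

## II. System Modeling and Problem Formulation

Let $\mathcal V=[N]$ be the set of sensors. The global vector $\boldsymbol x\in\mathbb R^T$ has support $S$ of size $K\ge1$. Sensor $i$ has a *view* $S_i\subseteq S$ and takes $M_i\ge1$ measurements

$$\boldsymbol y_i=\mathbf A_i\boldsymbol z_i+\boldsymbol w_i,\qquad \boldsymbol z_i=\boldsymbol x_{S_i},\qquad \mathbf A_i\in\mathbb R^{M_i\times T}. \tag{2}$$

This is the factored joint sparsity model of [1]. Put $M(\Gamma)=\sum_{i\in\Gamma}M_i$ and $\tilde M=M(\mathcal V)$, and assume $\tilde M,T\ge2$.

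The matrices are independent of the signal. We call them *Gaussian* if all entries are independent $\mathcal N(0,1)$ variables. We call them *normalized* if every entry has expected absolute value at most 1. This includes deterministic matrices with entries in $[-1,1]$.

**Assumption 1.** *The views cover the support: $S_1\cup\dots\cup S_N=S$.*

**Assumption 2.** *For a known $L\ge2$, we have $1\le|\boldsymbol x(t)|\le L$ for all $t\in S$. The noise satisfies $\|\boldsymbol w_i\|_\infty\le\sigma=2^{-b}$, where $b\ge1$ is called the precision.*

The *configuration* $P=(S_1,\dots,S_N)$ is unknown. The decoder knows a family $\mathcal P\ni P$ of configurations whose supports have size $K$. The family is arbitrary and may contain all such configurations.

A *candidate* is a configuration $P'\in\mathcal P$ together with a vector $\boldsymbol x'$ that has support $S'=\bigcup_iS_i'$ and nonzero magnitudes in $[1,L]$. It is *consistent* if $\|\boldsymbol y_i-\mathbf A_i\boldsymbol z_i'\|_\infty\le\sigma$ for all $i$, where $\boldsymbol z_i'=\boldsymbol x'_{S_i'}$. The true signal is always consistent.

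For $\Gamma\subseteq\mathcal V$, define

$$\Pi(\Gamma)=S\setminus\bigcup_{j\notin\Gamma}S_j,\qquad s(\Gamma)=M(\Gamma)-|\Pi(\Gamma)|,$$

$$\mathcal P(\Gamma)=\{P'\in\mathcal P:S_j'=S_j\text{ for all }j\notin\Gamma\},\qquad H(\Gamma)=\log|\mathcal P(\Gamma)|.$$

We call $s(\Gamma)$ the number of *spare measurements* of $\Gamma$. If $s(\Gamma)\ge1$ for every nonempty $\Gamma$, put

$$b^*=\max_{\Gamma\ne\emptyset}\frac{H(\Gamma)}{s(\Gamma)},\qquad \kappa=\max_{\Gamma\ne\emptyset}\frac{M(\Gamma)}{s(\Gamma)}.$$

The converses use a random instance $\mathcal E(\Gamma)$ that differs from the given signal only within $\Gamma$. Its configuration is uniform on $\mathcal P(\Gamma)$. The entries seen outside $\Gamma$ keep their values, and the other $|\Pi(\Gamma)|$ nonzero entries are uniform on $[1,2]$. The noise entries are uniform on $[-\sigma,\sigma]$. All these choices are independent of each other and of the matrices.

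## III. Conditions to Guarantee Recovery in Noise

For $0<\delta\le1/2$, let

$$\Lambda=\log\frac{\tilde ML(b+\log T)}{\delta},\qquad D=\lceil16\kappa\Lambda\rceil\,\lceil\log\tilde M\rceil .$$

**Theorem 1.** *Fix a signal satisfying Assumptions 1 and 2.*

a) (Achievable) *Let the matrices be Gaussian. Suppose that $s(\Gamma)\ge1$ for all nonempty $\Gamma$ and that*
$$b>b^*+D. \tag{3}$$
*Then, with probability at least $1-\delta$, the following holds for every admissible noise: each consistent candidate has $P'=P$ and $\|\boldsymbol x'-\boldsymbol x\|_\infty\le2^D\sigma$.*

*For the converses, suppose that every member of $\mathcal P$ meets the necessary condition $s(\cdot)\ge0$ of [1]. Fix a nonempty $\Gamma$ and draw the instance from $\mathcal E(\Gamma)$.*

b) (Converse, Gaussian matrices) *If the matrices are Gaussian and*
$$s(\Gamma)\,b\le H(\Gamma)-6M(\Gamma)\Lambda, \tag{4}$$
*then any decoder finds the configuration with probability at most $\delta$.*

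c) (Converse, arbitrary matrices) *If the matrices are normalized, $\varepsilon>0$, and*
$$M(\Gamma)\,b\le H(\Gamma)+|\Pi(\Gamma)|\log(1/\varepsilon)-4M(\Gamma)\Lambda, \tag{5}$$
*then any decoder finds both the configuration and an estimate of the global vector with $\ell_\infty$ error at most $\varepsilon$ with probability at most $\delta$. For $\varepsilon=1$, the bound holds for finding the configuration alone.*

*Proof.* See Appendix A. □

Suppose that every member of $\mathcal P$ has a spare measurement in every nonempty group, and maximize $b^*$ and $\kappa$ over $\mathcal P$. Parts a) and b) then place the worst-case threshold between $b^*-6\kappa\Lambda$ and $b^*+D$. The remainders depend on $T$ only through $\log\log T$, and on $b$ only through $\log b$.

Theorem 1 also contains the noiseless achievability result. The proof of a) allows candidates with $|S'|\le K$, and $2^D\sigma\to0$ as $b\to\infty$. Let $b\to\infty$, then $\delta\to0$, and take a countable union over rescaled amplitude ranges. This gives almost sure uniqueness whenever $s(\Gamma)\ge1$ for all nonempty $\Gamma$, and in particular under (1).

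We now evaluate the bounds when each sensor misses a fraction $p$ of the support. Call a configuration *balanced* if any $a$ sensors jointly see at least $aK/N$ entries. Equivalently, $|\Pi(\Gamma)|\le|\Gamma|K/N$ for all $\Gamma$.

**Assumption 3.** *The number $p\in(0,1)$ is fixed, $K\to\infty$, and $N,L,\log T\le K^{O(1)}$. Each sensor takes $M$ measurements, with $NM>K$ and $M=o(K/\log^2K)$. The family $\mathcal P$ consists of all balanced configurations whose views have size $K_v=\lceil(1-p)K\rceil$.*

Assumption 3 is used only where it is cited. Under it, define

$$b_0=\frac{K\big(Nh_2(p)+\log(T/K)\big)}{NM-K}. \tag{6}$$

**Proposition 1.** *Under Assumption 3, independent uniform $K_v$-subsets of a $K$-set cover it and are balanced with probability $1-o(1)$. Moreover, uniformly over $P\in\mathcal P$,*
$$\kappa=\frac{NM}{NM-K},\qquad b^*=(1+o(1))b_0,\qquad \frac{H(\mathcal V)}{s(\mathcal V)}=(1+o(1))b_0.$$

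*Proof.* Assumption 3 gives $\log K=o(N)$ and $\log N=o(K)$. If the first claim fails, some $a\ge1$ sensors all miss some $c\ge1$ indices, with $a/N+c/K>1$. For given $(a,c)$, this has probability at most $\binom Na\binom Kcp^{ac}$.

If $a\ge N/2$, we use $N-a<cN/K$ to bound this by $(KN^{N/K}p^{N/2})^c$, which is at most $p^{N/4}$ for large $K$. Otherwise $c\ge K/2$, and the symmetric argument gives $p^{K/4}$. The sum over the at most $NK$ pairs $(a,c)$ is $o(1)$.

Put $H_0=\log\binom K{K_v}=(1+o(1))Kh_2(p)$. For large $K$, we have shown that

$$|\mathcal P|\ge\tfrac12\tbinom TK2^{NH_0}. \tag{7}$$

Hence $b^*\ge H(\mathcal V)/s(\mathcal V)\ge(1-o(1))b_0$.

Balance gives $s(\Gamma)\ge|\Gamma|(M-K/N)$, with equality for $\mathcal V$, which determines $\kappa$. It also gives

$$H(\Gamma)\le|\Gamma|H_0+\log\binom T{|\Pi(\Gamma)|}\le|\Gamma|\Big(H_0+\frac KN\log\frac{eTN}K\Big).$$

Since $\log(eN)=o(N)$, it follows that $b^*\le(1+o(1))b_0$. □

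**Theorem 2.** (Sharp Threshold) *Let Assumptions 1–3 hold, fix $\xi\in(0,1)$, and let $K$ be large.*

a) (Above the threshold) *Let the matrices be Gaussian and $b\ge(1+\xi)b_0$. For each fixed signal, with probability at least $1-1/K$, every consistent candidate has the true configuration and $\ell_\infty$ error at most $\sigma^{1-o(1)}$.*

b) (Below the threshold) *Let the matrices be Gaussian and $b\le(1-\xi)b_0$. Under $\mathcal E(\mathcal V)$, any decoder finds the configuration with probability at most $1/K$. Moreover, every estimator of the global vector satisfies*
$$\Pr\big(\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le K^{-cNM/K}\big)\le1/K, \tag{8}$$
*where $c$ depends only on the exponents in Assumption 3.*

c) (Optimality of Gaussian matrices) *Suppose also that $NM/(NM-K)=O(1)$, and let $b\le(1-\xi)b_0$. Under $\mathcal E(\mathcal V)$, no normalized matrices and decoder attain both the true configuration and error $\sigma^{1-o(1)}$ with probability above $1/K$.*

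*Proof.* See Appendix B. □

When $NM=O(K)$, the error in the global vector is thus at least $K^{-O(1)}$ below the threshold and at most $2^{-b_0}$ above it, where $b_0/\log^2K\to\infty$. Giving up the masks therefore does not lower the threshold for accurate recovery of $\boldsymbol x$.

The theorem also shows what (1) costs. If $NM=K+N$, which is the boundary of (1), then $b_0\ge Kh_2(p)$. The noise must then be exponentially small in $K$.

## IV. Algorithm Derivation

Finding a consistent candidate as in Theorem 1 a) involves a search over $\mathcal P$. We now design matrices for which this search is unnecessary. The coordinates are split into classes with geometrically decreasing weights, and the same spare measurements are reused for every class.

### A. Measurement Design

We use the following standard fact, which combines [15, Theorem 5.2] and [16, Theorem 1.2]. There are absolute constants $c_0>0$ and $C_0\ge1$ with this property. Let $\mathbf\Psi\in\mathbb R^{m\times T}$ have independent $\mathcal N(0,2/m)$ entries, and let $1\le k\le c_0m/\log T$. With probability at least $1-2e^{-c_0m}$,

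$$\tfrac43\|\boldsymbol u\|_2^2\le\|\mathbf\Psi\boldsymbol u\|_2^2\le\tfrac83\|\boldsymbol u\|_2^2\quad\text{for all $2k$-sparse }\boldsymbol u. \tag{9}$$

When (9) holds, $\boldsymbol u$ is $k$-sparse and $\|\boldsymbol v-\mathbf\Psi\boldsymbol u\|_2\le\nu$, every solution of

$$\min_{\boldsymbol u'}\|\boldsymbol u'\|_1\quad\text{s.t.}\quad\|\boldsymbol v-\mathbf\Psi\boldsymbol u'\|_2\le\nu \tag{10}$$

is within $C_0\nu$ of $\boldsymbol u$ in $\ell_2$ norm.

The design parameters are an integer $m$ and a number $\gamma\in(0,1]$. With $C_1$ a sufficiently large absolute constant, set

$$k=\Big\lfloor\frac{c_0m}{\log T}\Big\rfloor,\qquad J=\Big\lceil\frac{6K}k\Big\rceil,\qquad \log Q=\Big\lceil\frac{C_1}\gamma\log^2\frac{\tilde ML}\delta\Big\rceil .$$

Give each $t\in[T]$ an independent uniform class $\chi(t)\in[J]$. Draw $\mathbf\Psi$, with columns $\boldsymbol\psi_t$, and independent standard Gaussian matrices $\mathbf G_{ij}\in\mathbb R^{M_i\times m}$. Column $t$ of $\mathbf A_i$ is

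$$Q^{-\chi(t)}\,\mathbf G_{i,\chi(t)}\,\boldsymbol\psi_t. \tag{11}$$

These matrices are normalized and depend on neither the signal nor the views.

### B. Successive Recovery of the Views

Suppose that the views are known on the classes before $j$. The amplitudes on those classes are kept as unknowns shared by the sensors. Class $j$ contributes $m$ further unknowns at each sensor, and the later classes are treated as noise.

**Algorithm 1: Successive View Recovery**

1. Set $\hat S_i=\emptyset$ for all $i$.
2. For $j=1,\dots,J$:
   - Solve, jointly over all sensors by least squares,
   $$\boldsymbol y_i\approx\sum_{t\in\hat S_i}\theta_t\,\mathbf G_{i,\chi(t)}\boldsymbol\psi_t+\mathbf G_{ij}\boldsymbol u_i,\qquad i\in\mathcal V. \tag{12}$$
   - At each sensor, solve (10) with $\boldsymbol v=Q^j\hat{\boldsymbol u}_i$ and $\nu=1/(4C_0)$. Add to $\hat S_i$ the indices where the solution exceeds $1/2$ in magnitude.
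3. Solve (12) once more without the terms $\mathbf G_{ij}\boldsymbol u_i$. Output the views $\hat S_i$ and the vector with entries $\hat{\boldsymbol x}(t)=Q^{\chi(t)}\hat\theta_t$ on their union.

The algorithm solves $J+1\le6K+1$ least-squares problems and $NJ$ convex programs, all of polynomial size. The least-squares steps use the measurements of all sensors.

## V. Recovery Performance Analysis

**Theorem 3.** (Recovery Guarantee) *There is an absolute constant $C$ with the following property. Fix a configuration. Suppose that $m\ge C\log T\log(\tilde M/\delta)$ and*

$$M(\Gamma)\ge(1+\gamma)\big(|\Pi(\Gamma)|+m|\Gamma|\big)\quad\text{for all }\Gamma. \tag{13}$$

*Put*
$$B=\frac C\gamma\Big(1+\frac{K\log T}m\Big)\log^2\frac{\tilde ML}\delta .$$

*With probability at least $1-\delta$ over the matrices (11), the following holds for all amplitudes and noise satisfying Assumptions 1 and 2 with $b\ge B$. Algorithm 1 returns the true configuration, and $\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le2^B\sigma$.*

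*Proof.* See Appendix C. □

The error bound is weaker than that of Theorem 1 a). The precision needed to find the views is nevertheless close to optimal.

**Proposition 2.** *Let Assumptions 1–3 hold, and fix $\gamma\in(0,1]$ and $\xi\in(0,1)$. Suppose that $NM\ge(1+3\gamma)K$ and $M\ge C'\log T\log K$ for a sufficiently large constant $C'$. For large $K$, Algorithm 1 finds each fixed configuration with probability at least $1-1/K$ at precision*
$$b=O\big((K/M)\log T\log^2K\big).$$
*Conversely, if $b\le(1-\xi)h_2(p)K/M$, no normalized matrices and decoder find the configuration under $\mathcal E(\mathcal V)$ with probability above $1/K$.*

*Proof.* Take $\delta=1/K$ and $m=\lfloor\gamma M/4\rfloor$. Then $(1+\gamma)K/N\le(1-\gamma/2)M$ and $(1+\gamma)m\le\gamma M/2$. Balance therefore gives (13), and Theorem 3 applies.

For the converse, use Theorem 1 c) with $\Gamma=\mathcal V$ and $\varepsilon=1$. By (7), $H(\mathcal V)/\tilde M\ge(1-o(1))h_2(p)K/M$, while $\Lambda=O(\log K)=o(K/M)$. □

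## VI. Conclusion

We have extended the multi-view measurement bounds to noisy data with bounded dynamic range. Up to explicit remainders, each group of Gaussian sensors needs $H(\Gamma)/b$ measurements beyond the number needed with known views. Under Assumption 3, this gives the sharp threshold (6).

Three questions remain open. Theorem 1 holds for any number of measurements per sensor, but its remainders need not be negligible once this number reaches order $K/\log^2K$. The efficient algorithm requires designed matrices, and we do not know one that approaches (6) for i.i.d. Gaussian matrices. We have also not bounded the communication needed to run it within a network.

## Appendix

Throughout, $q=2^\Lambda$. Its definition gives $q\ge8/\delta\ge16$, $q\ge8b$, $q\ge8\tilde M$ and $q\ge2\tilde ML/\delta$. In all cases considered, $N,K\le\tilde M$. We also use the small-ball bound

$$\Pr(|g|\le a)\le a/\tau\qquad\text{for }g\sim\mathcal N(0,\tau^2). \tag{14}$$

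### A. Proof of Theorem 1

*Proof.* **a)** We prove slightly more. The rows may be any independent centered Gaussian vectors with covariance at least $\mathbf I$ and entry variances at most 4. The candidates need only satisfy $|S'|\le K$.

Since $q\ge\ln(4\tilde MT/\delta)$, all matrix entries are at most $q$ in magnitude, except with probability $2\tilde MTe^{-q^2/8}\le\delta/2$.

*Step 1: Error profiles.* For a candidate, put

$$\rho_i=\|\boldsymbol z_i'-\boldsymbol z_i\|_\infty\le2L,\qquad \Gamma_l=\{i:\rho_i>2^l\sigma\},\quad l=0,1,\dots$$

These sets decrease with $l$. If $S_i'\ne S_i$, then $\rho_i\ge1$. Hence, with $\Pi'$ defined from $P'$ in the same way as $\Pi$,

$$P'\in\mathcal P(\Gamma_l)\quad\text{and}\quad|\Pi'(\Gamma_l)|\le|\Pi(\Gamma_l)|\qquad\text{for }l<b. \tag{15}$$

Call the candidate *bad* if $\Gamma_D\ne\emptyset$. Since $D<b$, it suffices to show that no bad candidate is consistent.

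Put $n=\lceil16\kappa\Lambda\rceil$, so that $D=n\lceil\log\tilde M\rceil$. For a bad candidate, some $k\in\{0,n,\dots,D-n\}$ satisfies $M(\Gamma_{k+n})\ge M(\Gamma_k)/2$, since otherwise $M(\Gamma_D)<1$. Take the first such $k$, and put $\bar M=M(\Gamma_k)\ge1$. By the definition of $\kappa$,

$$\sum_{k\le l<D}s(\Gamma_l)\ge\frac{n\bar M}{2\kappa}\ge8\Lambda\bar M. \tag{16}$$

Let $\eta=2^k\sigma<1$ and $\ell_i=|\{l\ge k:i\in\Gamma_l\}|$. Then $\rho_i\le2^{\ell_i}\eta$ for all $i$, and $\rho_i>2^{\ell_i-1}\eta$ when $\ell_i\ge1$. We call $(k,\ell_1,\dots,\ell_N)$ the *profile* of the candidate. It determines $\Gamma_l$ for all $l\ge k$.

*Step 2: A net for one profile and one configuration.* Fix a profile and $P'$. For each $t\in S'$, round $\boldsymbol x'(t)$ toward $\boldsymbol x(t)$ onto the grid $\boldsymbol x(t)+\eta\mathbb Z$. If the two values are within $\eta$, round to $\boldsymbol x(t)$ itself. Each entry moves by at most $\eta$. Call the result $\boldsymbol x''$, and put $\boldsymbol z_i''=\boldsymbol x''_{S_i'}$.

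The *net* is the set of all $\boldsymbol x''$ obtained from bad candidates with this profile and configuration. It does not depend on the matrices.

Put $\ell(t)=\min\{\ell_i:t\in S_i'\}$. For $t\in S_i'$, the difference $|\boldsymbol x'(t)-\boldsymbol x(t)|$ is at most $\rho_i$ if $S_i'=S_i$, and at most $2L\le2L\rho_i$ otherwise. If $\ell(t)=0$, some sensor seeing $t$ has $\rho_i\le\eta<1$, so $\boldsymbol x''(t)=\boldsymbol x(t)$. If $\ell(t)\ge1$, then $\boldsymbol x''(t)$ takes at most $5L\,2^{\ell(t)}$ values.

We have $\ell(t)>l-k$ exactly when $t\in\Pi'(\Gamma_l)$. Therefore

$$\sum_t\ell(t)=\sum_{l\ge k}|\Pi'(\Gamma_l)|.$$

By (15), every term on the right is at most $|\Pi'(\Gamma_k)|\le\bar M$. At most $\log(4L)$ nonzero terms have $l\ge b$, because $\rho_i\le2L$. Applying (15) to the other terms bounds the size of the net by

$$(20L^2)^{\bar M}\;2^{\sum_{k\le l<b}|\Pi(\Gamma_l)|}. \tag{17}$$

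*Step 3: The probability that a net point fits.* If the candidate is consistent for some admissible noise, then $\|\mathbf A_i(\boldsymbol z_i'-\boldsymbol z_i)\|_\infty\le2\sigma$. When the matrix entries are bounded by $q$, this implies

$$\|\mathbf A_i(\boldsymbol z_i''-\boldsymbol z_i)\|_\infty\le2\sigma+qK\eta\le2qK\eta\qquad\text{for }i\in\Gamma_k. \tag{18}$$

If $\ell_i\ge2$, then $\|\boldsymbol z_i''-\boldsymbol z_i\|_2\ge\rho_i-\eta\ge2^{\ell_i-2}\eta$. By (14), each row of sensor $i$ satisfies (18) with probability at most $8qK2^{-\ell_i}$. This bound is trivially true for $\ell_i=1$.

The rows are independent, and $\sum_iM_i\ell_i=\sum_{l\ge k}M(\Gamma_l)$. Also, $160qKL^2\le q^5$. With (17), the probability that some net point satisfies (18) is therefore at most

$$q^{5\bar M}\;2^{-\sum_{k\le l<b}s(\Gamma_l)}. \tag{19}$$

*Step 4: Summing over configurations and profiles.* Let $l^*=\lceil b\rceil-1$. By (15), at most $2^{H(\Gamma_{l^*})}$ configurations occur with a given profile. Since $H$ is monotone,

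$$H(\Gamma_{l^*})\le H(\Gamma_l)\le b^*s(\Gamma_l)\qquad\text{for }D\le l<b.$$

By (3), there are more than $b^*$ such levels. Hence $\sum_{D\le l<b}s(\Gamma_l)\ge H(\Gamma_{l^*})$. Together with (16), this shows that the sum of (19) over configurations is at most $q^{-3\bar M}$.

It remains to count the profiles with a given $\bar M$. There are at most $q$ values of $k$. Between 1 and $\bar M$ of the $\ell_i$ are nonzero, and each is at most $b+\log(4L)$. List the corresponding pairs $(i,\ell_i)$ as a sequence of length $\bar M$, allowing repetitions. Since $N(b+\log(4L))\le q$, there are at most $q^{\bar M+1}\le q^{2\bar M}$ profiles.

The total failure probability is thus at most $\delta/2+\sum_{\bar M\ge1}q^{-\bar M}\le\delta$.

**b)** Write $\pi=|\Pi(\Gamma)|$, $\bar M=M(\Gamma)$ and $R=q^2$. Let $\boldsymbol\theta\in[1,2]^\pi$ be the random amplitudes, and let $\boldsymbol y_\Gamma$ be the measurements of $\Gamma$.

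Given the matrices, the other measurements are independent of the configuration $P'$, of $\boldsymbol\theta$ and of the noise in $\Gamma$. We condition on them and on any randomness of the decoder, which then depends only on $\boldsymbol y_\Gamma$ and the matrices. For normalized matrices, Markov's inequality gives

$$\Pr(\|\boldsymbol y_\Gamma\|_\infty>R)\le2\tilde MKL/q^2\le\delta/3. \tag{20}$$

Fix $P'\in\mathcal P(\Gamma)$. For $U\subseteq\Pi'(\Gamma)$, let $\Delta\subseteq\Gamma$ be the set of sensors that see some index of $U$. Then $|U|\le|\Pi'(\Delta)|\le M(\Delta)$. By Hall's theorem, the indices of $\Pi'(\Gamma)$ can be matched to distinct rows whose sensors see them. The coefficients of $\boldsymbol\theta$ in these rows form a $\pi\times\pi$ matrix $\mathbf B$. Its entries are zeros or independent standard Gaussians, and its diagonal entries are all Gaussian.

The standard Gaussian density is at most $1/2$. Hence, for every real $a$,

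$$\mathbb E|g+a|^{-1/2}\le\tfrac12\int_{-1}^1|u|^{-1/2}\,du=2.$$

Each leading principal minor of $\mathbf B$ is its last diagonal entry times the previous minor, plus a term that does not involve that entry. By induction, $\mathbb E|\det\mathbf B|^{-1/2}\le2^\pi$. Therefore

$$|\det\mathbf B|\ge4^{-\pi}(\delta/3)^2 \tag{21}$$

except with probability $\delta/3$.

Given the matrices and $P'$, the density of $\boldsymbol y_\Gamma$ is at most $|\det\mathbf B|^{-1}(2\sigma)^{-s(\Gamma)}$. To see this, condition on the noise in the matched rows, and change variables from $\boldsymbol\theta$ and the remaining noise to $\boldsymbol y_\Gamma$.

The decision regions of different configurations are disjoint. Integrate over their intersections with $[-R,R]^{\bar M}$, for those $P'$ that satisfy (21). The success probability is at most

$$\frac{2\delta}3+2^{-H(\Gamma)}(2R)^{\bar M}4^\pi(3/\delta)^2\,2^{s(\Gamma)b}\le\frac{2\delta}3+q^{3\bar M+2}\,2^{s(\Gamma)b-H(\Gamma)}.$$

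Under (4), the last term is at most $1/q\le\delta/3$.

**c)** Keep the notation of b). For each value of $\boldsymbol y_\Gamma$, the decoder succeeds for at most one configuration, and for a set of $\boldsymbol\theta$ of volume at most $(2\varepsilon)^\pi$. For $\varepsilon=1$, this volume bound holds without any accuracy requirement.

The noise density is at most $(2\sigma)^{-\bar M}$. By (20), the success probability is at most

$$\frac\delta3+2^{-H(\Gamma)}(R/\sigma)^{\bar M}(2\varepsilon)^\pi\le\frac\delta3+q^{3\bar M}\,2^{\bar Mb-H(\Gamma)}\varepsilon^\pi.$$

Under (5), this is at most $\delta/3+1/q\le\delta$. □

### B. Proof of Theorem 2

*Proof.* Take $\delta=1/K$. We have $\kappa Kh_2(p)/M\le b_0\le K^{O(1)}$, so $\kappa\log^2K=o(b_0)$. Also, $\Lambda=O(\log K+\log b)$. Consequently $D=o(b)$ uniformly for $b\ge b_0$, and $\kappa\Lambda=o(b_0)$ for $b\le b_0$.

By Proposition 1, part a) and the first claim of b) now follow from Theorem 1 a) and b).

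For c), take $\varepsilon=\sigma^{1-\zeta}$ with $\zeta=o(1)$. For $\Gamma=\mathcal V$, condition (5) becomes

$$b\Big(1+\frac{\zeta K}{s(\mathcal V)}\Big)\le\frac{H(\mathcal V)}{s(\mathcal V)}-4\kappa\Lambda .$$

It holds for large $K$, because $K/s(\mathcal V)\le\kappa=O(1)$.

It remains to prove (8). Since $q=K^{O(1)}$, it suffices to bound the probability of the event $E$ that the error is at most $\varepsilon=q^{-5\tilde M/K}$.

*Step 1: Reduction to a first moment.* Let $\mu$ be the law of the signal under $\mathcal E(\mathcal V)$. Let $W$ be the $\mu$-measure of the consistent candidates. Let $W'$ be the measure of those that also satisfy $\|\boldsymbol x'-\boldsymbol x\|_\infty\le2\varepsilon$.

Given the matrices, the measurements have density $W/(2\sigma)^{\tilde M}$. With $R=q^2$ and $\tau=(\delta/6)(\sigma/R)^{\tilde M}$, inequality (20) gives $\Pr(W\le\tau)\le\delta/3+\delta/6$.

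The posterior is $\mu$ restricted to the consistent candidates and divided by $W$. When $E$ occurs, the $\varepsilon$-ball about $\hat{\boldsymbol x}$ lies in the $2\varepsilon$-ball about $\boldsymbol x$, so the posterior probability of $E$ is at most $W'/W$. Split according to whether this posterior probability exceeds $\delta/6$. Markov's inequality then gives

$$\Pr(E)\le\frac\delta6+\Pr\Big(W'>\frac{\delta W}6\Big)\le\frac{2\delta}3+\frac{36}{\delta^2}\Big(\frac R\sigma\Big)^{\tilde M}\mathbb EW'. \tag{22}$$

*Step 2: Bounding $\mathbb EW'$.* Fix the true signal. A candidate counted by $W'$ has $S'=S$, since $2\varepsilon<1$. It also satisfies $\|\mathbf A_i(\boldsymbol z_i'-\boldsymbol z_i)\|_\infty\le2\sigma$ for all $i$.

Let $\Delta=\{i:S_i'=S_i\}$ and $f=|\Delta|/N$. For given $\Delta$, there are at most $2^{(1-f)NH_0}$ configurations. By (14), each row outside $\Delta$ fits with probability at most $2\sigma$.

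At least $fK$ rows of $\Delta$ can be matched to distinct indices that they see. Indeed, take any vertex cover of this bipartite graph, and let $\Delta'\subseteq\Delta$ be the set of sensors with an uncovered row. By balance, the cover has size at least

$$M|\Delta\setminus\Delta'|+|\Delta'|K/N\ge fK,$$

so König's theorem gives the matching.

A row matched to $t$ fits with probability at most $\min\{1,2\sigma/|\boldsymbol x'(t)-\boldsymbol x(t)|\}$. The integral of this bound over $|\boldsymbol x'(t)-\boldsymbol x(t)|\le2\varepsilon$ is at most $\min\{4\sigma b,4\varepsilon\}$. Each unmatched index contributes at most $4\varepsilon$. By independence of the rows,

$$\mathbb EW'\le\frac1{|\mathcal P|}\sum_{\Delta\subseteq\mathcal V}\Big[2^{NH_0}(2\sigma)^{\tilde M}(4\varepsilon)^K\Big]^{1-f}\Big[(4\sigma b)^K\Big]^f .$$

Each term is at most the larger of the two brackets. Using (7), we get

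$$\mathbb EW'\le2^N\max\Big\{2(2\sigma)^{\tilde M}(4\varepsilon)^K,\ (4\sigma b)^K2^{-H(\mathcal V)}\Big\}.$$

Since $(6/\delta)^3\le q^3$, $16\le q$ and $8b\le q$, the last term of (22) is at most

$$\frac\delta3\,q^{3\tilde M+3}\max\big\{\varepsilon^K,\ 2^{s(\mathcal V)b-H(\mathcal V)}\big\}.$$

Both entries of the maximum are at most $q^{-5\tilde M}$, by the choice of $\varepsilon$ and by (4). As $\tilde M\ge2$, we conclude that $\Pr(E)\le\delta$. □

### C. Proof of Theorem 3

We first draw a conditioning bound from Theorem 1.

**Lemma 1.** *Fix a configuration with $s(\Gamma)\ge1$ for all nonempty $\Gamma$, and let $0<\delta'\le1/2$. Let the rows be independent centered Gaussian vectors with covariance at least $\mathbf I$ and entry variances at most 4. With probability at least $1-\delta'$, every $\boldsymbol u$ supported on $S$ satisfies*
$$\|\boldsymbol u\|_\infty\le2^d\max_i\|\mathbf A_i\boldsymbol u_{S_i}\|_\infty,\qquad d=C_2\kappa\log^2(\tilde M/\delta'),$$
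*where $C_2$ is an absolute constant.*

*Proof.* By deleting unused coordinates, we may assume $T\le\tilde M$. Apply the version of Theorem 1 a) proved in Appendix A with $\mathcal P=\{P\}$, $L=2$, $b=d$, and $\boldsymbol x=3/2$ on $S$. Here $b^*=0$. Since $\kappa\le\tilde M$, we have $\Lambda=O(\log(\tilde M/\delta')+\log C_2)$. Thus $d\ge D+2$ when $C_2$ is large.

If $\|\boldsymbol u\|_\infty=1/2$, then $\boldsymbol x+\boldsymbol u$ is a candidate whose error exceeds $2^{D-d}$. It is therefore not consistent with the noiseless measurements, which means that $\max_i\|\mathbf A_i\boldsymbol u_{S_i}\|_\infty>2^{-d}$. The general case follows by scaling. □

*Proof of Theorem 3.* We use four events, each of which fails with probability at most $\delta/4$.

First, (9) holds, by the lower bound on $m$.

Second, every class contains at most $k$ indices of $S$. The failure probability is at most $J(eK/(kJ))^k\le J2^{-k}$. This is at most $\delta/4$ for large $C$, since $J\le6\tilde M$. We now condition on $\mathbf\Psi$ and $\chi$ satisfying these two events.

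Third, by Markov's inequality,

$$\sum_i\sum_{t\in S}\|\mathbf G_{i,\chi(t)}\boldsymbol\psi_t\|_1\le8\tilde MK/\delta. \tag{23}$$

For the fourth event, consider (12) with the correct sets $\hat S_i=\{t\in S_i:\chi(t)<j\}$. This is a multi-view system that is fixed independently of the matrices $\mathbf G_{ij}$. Sensor $i$ sees $\hat S_i$ and $m$ additional coordinates of its own. A group $\Gamma$ has at most $|\Pi(\Gamma)|+m|\Gamma|$ coordinates seen by no other sensor. By (13), every nonempty group has a spare measurement, and the system has $\kappa\le2/\gamma$.

On the coordinates that a sensor sees, the covariance of each row is block diagonal. Its blocks are $\mathbf I_m$ and Gram matrices of at most $k$ columns of $\mathbf\Psi$. We fill the unseen coordinates with independent standard Gaussians, which does not change the system. By (9), Lemma 1 applies. It applies in the same way to the system in step 3 of the algorithm.

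The fourth event is that the conclusion of Lemma 1 holds for all $J+1$ systems. We take $\delta'=\delta/(4(J+1))$ and a common exponent $d=O(\gamma^{-1}\log^2(\tilde M/\delta))$.

Assume all four events, and put $\beta=9\tilde M^2L/\delta$. Since $m\le\tilde M$, choosing first $C_1$ and then $C$ large gives

$$Q\ge4C_0\sqrt m\,2^d\beta,\qquad Q^{J+1}\le2^B\le1/\sigma .$$

Suppose inductively that the views are correct on the classes before $j$. Let $\boldsymbol z_i^{(j)}$ be the restriction of $\boldsymbol z_i$ to class $j$. The true parameters in (12) are

$$\theta_t=Q^{-\chi(t)}\boldsymbol x(t),\qquad \boldsymbol u_i=Q^{-j}\mathbf\Psi\boldsymbol z_i^{(j)}.$$

Their residual consists of the later classes and the noise. By (23), its $\ell_2$ norm is at most $\beta Q^{-j-1}$.

The system matrix maps the least-squares error to an orthogonal projection of this residual. By Lemma 1, every parameter is therefore estimated within $2^d\beta Q^{-j-1}$. It follows that

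$$\|Q^j\hat{\boldsymbol u}_i-\mathbf\Psi\boldsymbol z_i^{(j)}\|_2\le\sqrt m\,2^d\beta/Q\le1/(4C_0).$$

Since $\boldsymbol z_i^{(j)}$ is $k$-sparse, (10) returns it within $1/4$. Its nonzero magnitudes are at least 1, so thresholding at $1/2$ finds its support. This completes the induction.

In step 3, the residual is the noise alone, whose $\ell_2$ norm is at most $\tilde M\sigma$. Hence

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le Q^J2^d\tilde M\sigma\le Q^{J+1}\sigma\le2^B\sigma. \qquad □$$
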